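\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\toP}{\xrightarrow{P}}
\newcommand{\toD}{\xrightarrow{D}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Convergence for the\\ Differentially Private $F$-Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a one-page proof of the theorem of Alabi and Vadhan that their differentially private $F$-statistic for simple linear regression has the same chi-squared limit as the classical statistic. We write the statistic as $n-2$ times a squared noisy covariance, divided by a $2\times2$ determinant. The determinant converges to a constant, and the covariance is a Gaussian variable plus a negligible error. The proof needs no matrix square roots, no delta method, no central limit theorem, and no facts about the $F$-distribution. It also covers local alternatives, and it shows that the condition on the privacy-loss parameter is sharp.
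\end{abstract}

\section{Introduction}

The $F$-test is the standard way to decide whether a response depends linearly on an explanatory variable. Its statistic is a function of five sample moments. When the data are sensitive, one can clip these moments, add Gaussian noise to satisfy differential privacy (DP), and evaluate the same function on the noisy values.

Alabi and Vadhan~\cite{AV22,AV23} build hypothesis tests on this statistic. Their main theorem~\cite[Theorem 5.1]{AV22} gives conditions under which the DP regression coefficients are consistent and the DP $F$-statistic converges to a chi-squared distribution.\footnote{All numbering and all comparisons refer to the arXiv version of~\cite{AV22}.} The proof takes about fourteen pages and nine lemmas. It also relies on the finite-sample distribution of the non-private statistic, which is derived in an appendix. We are not aware of another proof in the literature.

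\subsection{Our Contributions}

\begin{enumerate}
\item \textbf{A Short Proof}: We prove all three conclusions of the theorem, with no added hypothesis and without using any result of~\cite{AV22} (Section~\ref{sec:dpf}).

\item \textbf{Coverage of Alternatives}: If the coefficient vector is fixed, as in the original statement, the hypotheses force the slope to be zero. We do not take advantage of this. We let the coefficients vary with the sample size, so that the noncentral limits do occur, and we prove consistency under fixed alternatives as well.

\item \textbf{Rates, Power, and Sharpness}: A few more lines recover the accompanying statements in~\cite{AV22} about rates and power, and give the limit at the boundary of the privacy condition (Section~\ref{sec:more}). None of this is needed for the main theorem.
\end{enumerate}

\subsection{Overview of Techniques}

Let $\tilde s_{xx},\tilde s_{yy},\tilde s_{xy}$ be the variances and the covariance formed from the noisy moments. Completing a square shows that the DP $F$-statistic is
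\[
\tilde T=\frac{(n-2)\,\tilde s_{xy}^{\,2}}{\tilde s_{xx}\tilde s_{yy}-\tilde s_{xy}^{\,2}}.
\]
Without noise, this is the classical relation $F=(n-2)R^2/(1-R^2)$ behind the test for a correlation coefficient~\cite{Fis25}. The relation is purely algebraic, so it holds even when the noisy moments are not the moments of any dataset. The denominator needs only a limit in probability, which comes from the law of large numbers. In the numerator, the non-private covariance is linear in the errors and is therefore exactly Gaussian.

This removes both of the main components of the original proof.
\begin{enumerate}
\item In~\cite{AV22}, the numerator is the squared norm of a vector that involves the square root of the noisy Gram matrix. An error of size $o_P(n^{-1/2})$ must then be tracked through ratios, nested and possibly complex square roots, and norms (Lemmas 5.7--5.11, 5.14, and 5.15 there). We track it only through a product of two means.
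\item In~\cite{AV22}, the limit is inherited from the non-private statistic, whose distribution is found by an orthogonal change of basis in $\reals^n$ (Theorem 3.1 and Appendix A there). The non-private statistic never appears in our proof.
\end{enumerate}
One could shorten the first component by the delta method. That route would still need moment and noise estimates like our Lemmas~\ref{lem:data} and~\ref{lem:noise}, followed by a Taylor expansion and the limit theory of the non-private statistic. The identity above replaces the last two steps.

We keep from~\cite{AV22} the observation that clipping and noise move each moment by $o_P(n^{-1/2})$. Our Lemmas~\ref{lem:data} and~\ref{lem:noise} are centered versions of the elementary parts of their Lemmas 5.3 and 5.10, and we prove both in full.

\subsection{Other Related Work}

\paragraph{Differentially Private Linear Regression}
Sheffet~\cite{She17} studies private inference for least squares through $t$-statistics. Alabi, McMillan, Sarathy, Smith, and Vadhan~\cite{AMS22} estimate a slope by adding noise directly to the centered statistics. After~\cite{AV22}, the closest work is that of Ferrando, Wang, and Sheldon~\cite[Theorem 3]{FWS22}. They prove asymptotic normality of the coefficients computed from perturbed sufficient statistics, and, like us, they separate sampling error from privacy noise by substituting the model into the statistics. Their theorem concerns i.i.d.\ covariates, and does not treat a growing clipping bound or the $F$-statistic. Awan and Wang~\cite{AW23} give a test with finite-sample guarantees in the setting of~\cite{AV22}.

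\paragraph{Asymptotics of Differentially Private Statistics}
Avella-Medina~\cite{AM20} shows that private tests built on $M$-estimators are asymptotically equivalent to their non-private versions, including under local alternatives. Asiaee and Pal~\cite{AP26} apply the delta method to noisy sufficient statistics in exponential families and compute the resulting increase in variance. The regime of Proposition~\ref{prop:sharp}, where privacy noise and sampling error have the same order, is used for categorical data by Wang, Lee, and Kifer~\cite{WLK15} and by Rogers and Kifer~\cite{RK17}.

\section{Preliminaries and Notation}

\subsection{Convergence and Limits}

Limits are taken as $n\to\infty$, and we usually omit the subscript $n$. We write $A_n=o_P(a_n)$ if $A_n/a_n\toP0$, and $A_n=O_P(1)$ if $A_n$ is bounded in probability. Throughout, $Z\sim\calN(0,1)$, and $\chi^2_1(\eta^2)$ is the distribution of $(Z+\eta)^2$.

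We use Chebyshev's inequality, the weak law of large numbers, the usual rules for $o_P$ and $O_P$, and Slutsky's theorem in the following form~\cite[Chapter 2]{Vaa98}. If $A_n\toD A$ in $\reals$, $B_n\toP b$ for a constant vector $b$, and $g$ is continuous at every point of $\reals\times\{b\}$, then $g(A_n,B_n)\toD g(A,b)$.

\subsection{Testing a Linear Relationship}

For $u,w\in\reals^n$, let
\[
m_u=\frac1n\sum_{i=1}^nu_i,\qquad m_{uw}=\frac1n\sum_{i=1}^nu_iw_i,\qquad s_{uw}=m_{uw}-m_um_w .
\]
The covariance $s_{uw}$ is bilinear, and it vanishes if $u$ or $w$ is constant. For each $n>2$, the model is
\begin{equation}\label{eq:model}
y_i=\beta_2+\beta_1x_i+e_i,\qquad e_1,\dots,e_n\ \text{i.i.d. }\calN(0,\sigma_e^2),
\end{equation}
where the $x_i$ are non-random and may depend on $n$. Write $\beta=(\beta_2,\beta_1)^T$, and let $X$ be the matrix with rows $(1,x_i)$. The null hypothesis is $\beta_1=0$.

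The least squares estimate $\hat\beta$ has $\hat\beta_1=s_{xy}/s_{xx}$ and $\hat\beta_2=m_y-\hat\beta_1m_x$. Under the null constraint it is $\hat\beta^N=(m_y,0)^T$, whose expectation is $\beta^N=(\beta_2+\beta_1m_x,0)^T$. The noncentrality parameter is
\begin{equation}\label{eq:eta}
\eta_n^2=\frac{\|X\beta-X\beta^N\|^2}{\sigma_e^2}=\frac{n\beta_1^2s_{xx}}{\sigma_e^2},\qquad \eta_n\ge0 .
\end{equation}

\subsection{Differentially Private Sufficient Statistics}\label{sec:alg}

We recall Algorithm 2 of~\cite{AV22}, which takes a clipping bound $\Delta>0$ and a privacy-loss parameter $\rho>0$. It clips $x_i,y_i$ to $[-\Delta,\Delta]$ and $x_i^2,x_iy_i,y_i^2$ to $[-\Delta^2,\Delta^2]$. For each $f\in\{x,y,xx,xy,yy\}$, it sets $\tilde m_f$ to be the average of the corresponding clipped values plus an independent centered Gaussian $N_f$, where
\begin{equation}\label{eq:var}
\var N_x=\var N_y=\frac{10\Delta^2}{\rho n^2},\qquad
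\var N_{xx}=\var N_{yy}=\frac{5\Delta^4}{2\rho n^2},\qquad
\var N_{xy}=\frac{10\Delta^4}{\rho n^2}.
\end{equation}
These variances ensure $\rho$-zero-concentrated DP~\cite{BS16}, although we will not use that fact.

Put $\tilde s_{uw}=\tilde m_{uw}-\tilde m_u\tilde m_w$ for $uw\in\{xx,xy,yy\}$. The DP estimates are $\tilde\beta=(\tilde\beta_2,\tilde\beta_1)^T$ and $\tilde\beta^N=(\tilde m_y,0)^T$, where
\begin{equation}\label{eq:beta}
\tilde\beta_1=\frac{\tilde s_{xy}}{\tilde s_{xx}},\qquad
\tilde\beta_2=\frac{\tilde m_y\tilde m_{xx}-\tilde m_x\tilde m_{xy}}{\tilde s_{xx}}=\tilde m_y-\tilde\beta_1\tilde m_x .
\end{equation}
The noisy version of the mean squared residual $\frac1n\sum_i(y_i-a-bx_i)^2$ is
\begin{equation}\label{eq:Q}
\tilde Q(a,b)=\tilde m_{yy}-2a\tilde m_y-2b\tilde m_{xy}+a^2+2ab\tilde m_x+b^2\tilde m_{xx}.
\end{equation}
The two variance estimates and the \textbf{DP $F$-statistic} are
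\begin{equation}\label{eq:T}
\tilde S_0^2=\frac{n\,\tilde Q(\tilde\beta_2,0)}{n-2},\qquad
\tilde S^2=\frac{n\,\tilde Q(\tilde\beta_2,\tilde\beta_1)}{n-2},\qquad
\tilde T=\frac{n\tilde\beta_1^2\,\tilde s_{xx}}{\tilde S^2}.
\end{equation}
Since $\tilde\beta-\tilde\beta^N=\tilde\beta_1(-\tilde m_x,1)^T$, the numerator of $\tilde T$ is $(\tilde\beta-\tilde\beta^N)^TX^TX(\tilde\beta-\tilde\beta^N)$ with the noisy moments substituted in $X^TX$. Without clipping and noise, \eqref{eq:T} is the classical $F$-statistic $T$.

The algorithm returns $\perp$ unless $\tilde s_{xx}>0$ and $\tilde S_0^2>0$. If it returns $\perp$ or a denominator vanishes, the estimates and $\tilde T$ may be given arbitrary values.

\section{Differentially Private $F$-Statistic}\label{sec:dpf}

In this section, we state and prove the main theorem.

\begin{theorem}\label{thm:main}
Fix $\sigma_e>0$. Let the data follow~\eqref{eq:model} with a bounded sequence of coefficient vectors $\beta=\beta^{(n)}$, and run the algorithm of Section~\ref{sec:alg} with parameters $\Delta_n,\rho_n>0$. Consider these conditions:
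\begin{enumerate}
\item $m_x\to c_x$ and $m_{xx}\to c_{x^2}$ for real constants with $v:=c_{x^2}-c_x^2>0$;
\item $\eta_n^2\to\eta^2$ for some $\eta\in[0,\infty)$;
\item $\Delta_n^2/(\rho_nn)\to0$ and $\Delta_n^4/(\rho_nn)\to0$;
\item $\max_i|x_i|\le\Delta_n$ and $\pr[\max_i|y_i|>\Delta_n]\to0$.
\end{enumerate}
Under Conditions 1, 3, and 4, the probability of returning $\perp$ tends to $0$, and:
\begin{enumerate}
\item[(a)] under the null hypothesis, $\tilde\beta^N-\beta\toP0$;
\item[(b)] under either hypothesis, $\tilde\beta-\beta\toP0$;
\item[(c)] if Condition 2 also holds, $\tilde T\toD\chi^2_1(\eta^2)$.
\end{enumerate}
\end{theorem}

Theorem 5.1 of~\cite{AV22} is the case where $\beta$ is constant and all four conditions are assumed. The limit is written there as $\chi^2_{r-q}(\eta^2)/(r-q)$ with $r=2$ and $q=1$. By~\eqref{eq:eta}, Conditions 1 and 2 imply $\beta_1=O(n^{-1/2})$, so a constant slope must be zero. Our statement also allows the slopes $\beta_1=h/\sqrt n$, for which $\eta^2=h^2v/\sigma_e^2$.

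We treat the sampling error first, then the privacy noise, and then the statistic.

\subsection{Convergence of Non-private Sufficient Statistics}

\begin{lemma}\label{lem:data}
Under Condition 1, $s_{xx}\to v$ and
\[
m_y=\beta_2+\beta_1m_x+o_P(1),\qquad
s_{xy}\sim\calN\Big(\beta_1s_{xx},\frac{\sigma_e^2s_{xx}}{n}\Big),\qquad
s_{yy}=\beta_1^2s_{xx}+\sigma_e^2+o_P(1).
\]
\end{lemma}

\begin{proof}
The limit of $s_{xx}$ is immediate. By~\eqref{eq:model} and bilinearity,
\[
m_y=\beta_2+\beta_1m_x+m_e,\qquad s_{xy}=\beta_1s_{xx}+s_{xe},\qquad s_{yy}=\beta_1^2s_{xx}+2\beta_1s_{xe}+s_{ee}.
\]
The law of large numbers gives $m_e\toP0$ and $s_{ee}=m_{ee}-m_e^2\toP\sigma_e^2$. The sum $s_{xe}=\frac1n\sum_i(x_i-m_x)e_i$ has distribution $\calN(0,\sigma_e^2s_{xx}/n)$, and in particular it is $o_P(1)$.
\end{proof}

\subsection{Convergence of Differentially Private Sufficient Statistics}

\begin{lemma}\label{lem:noise}
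Under Conditions 1, 3, and 4, the five differences $\tilde m_f-m_f$ and the three differences $\tilde s_{uw}-s_{uw}$ are $o_P(n^{-1/2})$.
\end{lemma}

\begin{proof}
By Condition 4, with probability tending to $1$ nothing is clipped, and then $\tilde m_f-m_f=N_f$. By~\eqref{eq:var} and Condition 3, $\var N_f=o(1/n)$, so Chebyshev's inequality gives $N_f=o_P(n^{-1/2})$. Next,
\begin{equation}\label{eq:diff}
\tilde s_{uw}-s_{uw}=(\tilde m_{uw}-m_{uw})-(\tilde m_u-m_u)\,\tilde m_w-m_u\,(\tilde m_w-m_w).
\end{equation}
The means $m_x,m_y$ are $O_P(1)$ by Condition 1 and Lemma~\ref{lem:data}, and hence so are $\tilde m_x,\tilde m_y$. Each term in~\eqref{eq:diff} is therefore $o_P(n^{-1/2})$.
\end{proof}

\subsection{Convergence of Differentially Private $F$-Statistic}

\begin{lemma}\label{lem:identity}
Let $\tilde D=\tilde s_{xx}\tilde s_{yy}-\tilde s_{xy}^{\,2}$. If $\tilde s_{xx}>0$ and $\tilde D>0$, then the algorithm does not return $\perp$, and $\tilde T=(n-2)\,\tilde s_{xy}^{\,2}/\tilde D$.
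\end{lemma}

\begin{proof}
Substituting $\tilde m_{uw}=\tilde s_{uw}+\tilde m_u\tilde m_w$ in~\eqref{eq:Q} gives
\[
\tilde Q(a,b)=(\tilde m_y-a-b\tilde m_x)^2+\tilde s_{yy}-2b\tilde s_{xy}+b^2\tilde s_{xx}.
\]
Thus $\tilde Q(\tilde\beta_2,0)\ge\tilde s_{yy}\ge\tilde D/\tilde s_{xx}>0$, and the algorithm does not return $\perp$. By~\eqref{eq:beta}, the square vanishes at $(\tilde\beta_2,\tilde\beta_1)$ and $\tilde Q(\tilde\beta_2,\tilde\beta_1)=\tilde D/\tilde s_{xx}$. Inserting this and $\tilde\beta_1^2\tilde s_{xx}=\tilde s_{xy}^{\,2}/\tilde s_{xx}$ in~\eqref{eq:T} gives the formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\beta$ is bounded, Lemmas~\ref{lem:data} and~\ref{lem:noise} give
\begin{equation}\label{eq:limits}
\tilde s_{xx}=v+o_P(1),\qquad \tilde s_{xy}=\beta_1v+o_P(1),\qquad \tilde s_{yy}=\beta_1^2v+\sigma_e^2+o_P(1).
\end{equation}
Hence $\tilde D\toP\sigma_e^2v>0$, and Lemma~\ref{lem:identity} applies with probability tending to $1$.

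(a), (b): The same two lemmas give $\tilde m_y=\beta_2+\beta_1\tilde m_x+o_P(1)$. When $\beta_1=0$, this is (a). By~\eqref{eq:beta} and~\eqref{eq:limits}, $\tilde\beta_1=\beta_1+o_P(1)$, and so $\tilde\beta_2=\tilde m_y-\tilde\beta_1\tilde m_x=\beta_2+o_P(1)$. This is (b).

(c): By Lemma~\ref{lem:data}, \eqref{eq:eta}, and the symmetry of $Z$, the variable $\sqrt n\,|s_{xy}|$ has the same distribution as $\sigma_e\sqrt{s_{xx}}\,|Z+\eta_n|$. By Lemma~\ref{lem:noise}, it differs from $\sqrt n\,|\tilde s_{xy}|$ by $o_P(1)$. Slutsky's theorem therefore gives $\sqrt n\,|\tilde s_{xy}|\toD\sigma_e\sqrt v\,|Z+\eta|$, and then
\[
\frac{n-2}{n}\cdot\frac{\big(\sqrt n\,|\tilde s_{xy}|\big)^2}{\tilde D}\ \toD\ \frac{\sigma_e^2v\,(Z+\eta)^2}{\sigma_e^2v}=(Z+\eta)^2 .
\]
The left side equals $\tilde T$ with probability tending to $1$.
\end{proof}

\begin{remark}
As printed in Algorithm 2 of~\cite{AV22}, the last term of $\tilde S^2$ has $\tilde m_{xy}$ where~\eqref{eq:Q} has $\tilde m_{xx}$. This appears to be a misprint, since the analysis there (Lemma 5.7) uses $\tilde m_{xx}$. Theorem~\ref{thm:main} holds for both versions. Only (c) involves $\tilde S^2$, and under its hypotheses $\tilde\beta_1\toP0$. The two versions then differ by $\frac{n}{n-2}\tilde\beta_1^2(\tilde m_{xy}-\tilde m_{xx})=o_P(1)$, while $\tilde S^2=\frac{n}{n-2}\tilde D/\tilde s_{xx}\toP\sigma_e^2>0$. We use~\eqref{eq:T} in what follows.
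\end{remark}

\section{Rates, Power, and the Privacy Condition}\label{sec:more}

Two further statements accompany the theorem in~\cite{AV22}: a rate for the coefficients (Lemma 5.11 there) and the convergence of power. Neither needs Condition 2.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, under Conditions 1, 3, and 4:
\begin{enumerate}
\item[(1)] $\sqrt n(\tilde\beta^N-\hat\beta^N)\toP0$ and $\sqrt n(\tilde\beta-\hat\beta)\toP0$;
\item[(2)] $\pr[\tilde T>t_n]-\pr[T>t_n]\to0$ for any non-random thresholds $t_n\to t\in\reals$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1): We have $\tilde\beta^N-\hat\beta^N=(\tilde m_y-m_y,0)^T$ and
\begin{align*}
\tilde\beta_1-\hat\beta_1&=\big[(\tilde s_{xy}-s_{xy})-\hat\beta_1(\tilde s_{xx}-s_{xx})\big]/\tilde s_{xx},\\
\tilde\beta_2-\hat\beta_2&=(\tilde m_y-m_y)-(\tilde\beta_1-\hat\beta_1)\tilde m_x-\hat\beta_1(\tilde m_x-m_x).
\end{align*}
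Since $\hat\beta_1$, $\tilde m_x$, and $1/\tilde s_{xx}$ are $O_P(1)$, the claim follows from Lemma~\ref{lem:noise}.

(2): It suffices to consider subsequences along which $\eta_n\to\eta\in[0,\infty]$. The proof of Theorem~\ref{thm:main} also applies to $T$, for which the differences in Lemma~\ref{lem:noise} are zero. If $\eta<\infty$, both probabilities tend to $\pr[(Z+\eta)^2>t]$, because the limit distribution is continuous. If $\eta=\infty$, then $\sqrt n\,|s_{xy}|$ and $\sqrt n\,|\tilde s_{xy}|$ tend to infinity in probability, while both determinants tend to $\sigma_e^2v$. Both probabilities then tend to $1$.
\end{proof}

Part (2) concerns non-random thresholds. Like the original theorem, it does not address the Monte Carlo thresholds used in the experiments of~\cite{AV22}.

Finally, we show that the ratios in Condition 3 cannot merely be assumed bounded.

\begin{proposition}\label{prop:sharp}
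In the setting of Theorem~\ref{thm:main}, suppose that Conditions 1, 2, and 4 hold and that $\Delta_n^4/(\rho_nn)\to\kappa\in[0,\infty)$. Then
\[
\tilde T\toD(\tau Z+\eta)^2,\qquad\text{where }\ \tau^2=1+\frac{10\kappa}{\sigma_e^2v}.
\]
In particular, conclusion (c) fails whenever $\kappa>0$.
\end{proposition}

\begin{proof}
Among intervals of a given length, the one centered at the mean has the largest Gaussian probability. Hence $\pr[\sigma_e|Z|\le\Delta_n]\ge\pr[|y_1|\le\Delta_n]\to1$, which forces $\Delta_n\to\infty$ and so $\Delta_n^2/(\rho_nn)\to0$. Thus $N_x,N_y$ are still $o_P(n^{-1/2})$, and Condition 4 and~\eqref{eq:diff} give
\[
\tilde s_{uw}=s_{uw}+N_{uw}+o_P(n^{-1/2}).
\]
Each $N_{uw}$ is $o_P(1)$, so~\eqref{eq:limits} still holds. The variable $\sqrt n(s_{xy}+N_{xy})$ is Gaussian, with mean $\pm\sigma_e\sqrt{s_{xx}}\,\eta_n$ and variance $\sigma_e^2s_{xx}+10\Delta_n^4/(\rho_nn)\to\sigma_e^2v\tau^2$. Therefore $\sqrt n\,|\tilde s_{xy}|\toD\sigma_e\sqrt v\,|\tau Z+\eta|$, and we conclude as in the proof of (c). The limit has mean $\tau^2+\eta^2$, whereas $\chi_1^2(\eta^2)$ has mean $1+\eta^2$.
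\end{proof}

\section{Conclusion}

We have derived the limit of the DP $F$-statistic from one algebraic identity, the law of large numbers, and the distribution of a single Gaussian sum. The argument also explains the privacy condition: the noise added to the cross moment $m_{xy}$ must be small compared with the sampling error of the covariance. When the two have the same order, the limit changes as in Proposition~\ref{prop:sharp}.

\end{document}
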